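# Stochastic denoising integration: the cost of the marginal likelihood under data subsampling for strongly log-concave posteriors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic gradient methods promise to compute the marginal likelihood without repeated passes over the data. We study how far this promise can be kept for strongly log-concave posteriors whose $N$ log-likelihood terms have bounded Hessians. Let $d$ be the dimension and $\kappa$ a per-observation condition number. Given the posterior mode, our estimator finds the log marginal likelihood to additive error $\varepsilon$ using one evaluation of the full-data likelihood and $\widetilde O(\kappa d/\varepsilon^2)$ single-observation gradients. It needs no derivatives beyond the second, and individual likelihood terms need not be log-concave. If the joint density at the mode is also known, the cost is $\widetilde O(\min\{N,\kappa d^2/\varepsilon^2\}+\kappa d/\varepsilon^2)$, which stays bounded as $N$ grows. Both bounds are optimal up to logarithmic factors when $5\le\kappa\le N$ and $d$ exceeds a fixed power of $\log(\kappa d/\varepsilon)$.

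***Index Terms*—** Bayesian model selection, stochastic gradient Langevin dynamics, multilevel Monte Carlo, query complexity

## 1. INTRODUCTION

Bayesian model selection ranks models by the probability they assign to the data $x=\{x_n\}_{n=1}^N$. For a model with parameter $\theta\in\mathbb R^d$, the quantity to compute is

$$\mathcal L=\log\int p(\theta)\prod_{n=1}^N p(x_n|\theta)\,d\theta. \tag{1}$$

Classical estimators [1–3] evaluate the whole product at every iteration. Şimşekli, Badeau, Richard and Cemgil [4] proposed stochastic thermodynamic integration (STI), which replaces these evaluations by subsamples and draws parameters by stochastic gradient Langevin dynamics (SGLD) [5]. They bound its bias, but not its variance or the dependence of the bias on $N$ and $d$. Later work brought subsampling to annealed importance sampling [6], and showed that gradient noise makes one version of that method inconsistent [7]. These works leave open how many accesses to the data (1) requires.

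The quantitative theory concerns full gradients [8, 9]. For a strongly log-concave target with condition number $\kappa_0$, Ge, Lee and Lu [9] use $\widetilde O((d^{4/3}\kappa_0+d^{7/6}\kappa_0^{7/6})/\varepsilon^2)$ gradients and show that $d^{1-o(1)}/\varepsilon^{2-o(1)}$ are necessary. For Hessians between $I$ and $2I$, a recent sampler needs only $d^{o(1)}$ exact queries [10]. In our setting each such query is a pass over the data, so these counts are multiplied by $N$.

We show that, under the convexity and smoothness conditions of Assumption 1, the dependence on $N$ is additive. Our method, stochastic denoising integration (SDI), takes one posterior draw, evaluates the likelihood there once, and obtains everything else from SGLD. Given the mode, it costs $N+\widetilde O(\kappa d/\varepsilon^2)$ single-observation queries, where $\kappa\ge\kappa_0$ is defined below. We prove a matching lower bound for $5\le\kappa\le N$ and at least polylogarithmic dimension. In the same range, we determine when the remaining pass can be avoided.

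## 2. TECHNICAL BACKGROUND

### 2.1. Stochastic Gradient Langevin Dynamics

Put $U_n(\theta)=-N\log p(x_n|\theta)-\log p(\theta)$ and $U=\mathbb E_nU_n$, where $\mathbb E_n$ averages over a uniform index. The posterior is $\nu=e^{-U-\mathcal L}$, and $\theta^\star$ is its mode. A *query* returns $U_n(\theta)$ or $\nabla U_n(\theta)$ for a chosen $n$ and $\theta$.

**Assumption 1.** Each $U_n$ is $C^2$. For a known $\kappa\ge1$, the Hessians $H_n=\nabla^2U_n$ and $H=\nabla^2U$ satisfy everywhere

$$H\succeq I,\qquad \|H_n\|\le\kappa,\qquad \mathbb E_nH_n^2\preceq\kappa H .$$

The third condition follows from the second if the terms are convex. For nonconvex terms, it holds when $\|H_n\|\le\sqrt\kappa$.

The first condition fixes the scale of $\theta$. For example, suppose that the negative log-prior and each negative log-likelihood have Hessians between $0$ and $\beta I$, and that their sum is $\alpha N$-strongly convex. After rescaling, one may take $\kappa=2\beta/\alpha$ for every $N$.

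Let $D(\theta)=\langle\nabla U(\theta),\theta-\theta^\star\rangle$. An *anchor* is a point with $D\le d$ at which $\nabla U$ is known. The mode is an anchor. We place an anchor at the origin and use SGLD with control variates [11, 12]:

$$v_{i+1}=v_i-hG_{n_i}(v_i)+\sqrt{2h}\,\xi_i,\qquad G_n(\theta)=\nabla U_n(\theta)-\nabla U_n(0)+\nabla U(0). \tag{2}$$

The indices $n_i$ are uniform, the vectors $\xi_i$ are standard Gaussian, and all are independent.

Throughout, $0<\varepsilon\le1$ and $\lambda=1+\log(\kappa d/\varepsilon)$. The letters $c,C$ denote universal constants, and $\widetilde O$ hides powers of $\lambda$.

### 2.2. Integration Along the Noise Level

STI connects the posterior to the prior by tempering. We connect it to a Gaussian by adding noise. Let $\Theta\sim\nu$ and $Z\sim\mathcal N(0,I)$ be independent, and define

$$\sigma=e^t,\quad Y_t=\Theta+\sigma Z,\quad \zeta_t(y)=\mathbb E[Z\mid Y_t=y],\quad f(\theta,t)=\mathbb E_Z|Z-\zeta_t(\theta+\sigma Z)|^2 .$$

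Then, for every $\theta$,

$$\mathcal L=-U(\theta)+\frac d2\log(2\pi e)+\int_{-\infty}^{\infty}\big(f(\theta,t)-d\,\mathbf 1_{t<0}\big)\,dt. \tag{3}$$

This combines Chib's identity [2] with the pointwise form [14] of the I-MMSE relation [13]. Diffusion models have been used to estimate marginal likelihoods in [15, 16], and Langevin chains to estimate denoisers in [17]. Our contribution is a way of evaluating (3) cheaply.

## 3. STOCHASTIC DENOISING INTEGRATION

SDI first obtains one approximate posterior draw $\Theta$ from (2), as specified in Lemma 5. It then estimates $f(\Theta,t)$ at a few values of $t$, using two layers of multilevel Monte Carlo [18, 19].

**Denoisers.** Fix $t$ and $y$. Put $\rho=(1+\sigma^2)^{-1/2}$, $a=\sigma\rho$ and $v_0=\rho y/\sigma$. SGLD for the law of $\Theta/a$ given $Y_t=y$, started at $v_0$, is

$$v_{i+1}=v_i-hg_{n_i}(v_i)+\sqrt{2h}\,\xi_i,\qquad g_n(v)=aG_n(av)+\rho^2v-v_0. \tag{4}$$

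Choose a large universal constant $C_0$, then a large universal constant $C_1$, and set

$$L=\lceil\log_2(C_1\lambda^8d/\varepsilon^2)\rceil,\qquad P=\lceil C_0(L+\log(\kappa d))\rceil,\qquad h_j=\frac{2^{-j}}{2P\lceil\kappa\rceil}.$$

Let $v^{(j)}$ be the endpoint of (4) after $P/h_j$ steps of size $h_j$, and let $v^{(-1)}=v_0$. In a difference $v^{(j)}-v^{(j-1)}$, the two chains use increments of the same Brownian motion but independent indices. Write $\operatorname{Avg}_m$ for an average of $m$ independent copies. For $0\le l\le L$, define

$$\hat\zeta_l(y)=\frac y\sigma-\rho\Big(v_0+\sum_{j=0}^l\operatorname{Avg}_{2^{l-j}}\big[v^{(j)}-v^{(j-1)}\big]\Big). \tag{5}$$

**Frozen subsamples.** Let $\omega_l$ be the array of all data indices used in one call of $\hat\zeta_l$. We draw $\omega_0,\dots,\omega_L$ once and *reuse $\omega_l$ in every call of $\hat\zeta_l$*. With $q_l=|Z-\hat\zeta_l(\Theta+\sigma Z)|^2$, set

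$$\hat f(t)=\operatorname{Avg}_{2^L}[q_0]+\sum_{l=1}^L\operatorname{Avg}_{2^{L-l}}[q_l-q_{l-1}]. \tag{6}$$

The copies in (6) are independent given $\Theta$ and the arrays. Each has fresh Langevin noise and a fresh $Z$, and the two terms of a difference share that $Z$.

**Quadrature.** Put $b=\lambda+7$ and $k=\lceil C\lambda\rceil$. Divide $[-b,b]$ into $O(bk^2)$ equal intervals of length at most $1/(6000k^2)$, and use the $k$-point Gauss–Legendre rule on each. This gives $T=O(\lambda^4)$ nodes $t_i$ with positive weights $w_i$. The output is

$$\hat{\mathcal L}=-U(\Theta)+\frac d2\log(2\pi e)-bd+\sum_{i=1}^Tw_i\hat f(t_i). \tag{7}$$

Three facts make this efficient. First, the optimal denoising residual is orthogonal to the error of any other denoiser, so a denoising error of size $\eta$ changes the loss by about $\eta+\eta^2$, with no factor $\sqrt d$. Second, the squared error concentrates once the subsamples are frozen. Its mean may depend strongly on them, but these means telescope in (6). Third, $f$ is very smooth in $t$, at a scale independent of the dimension, even though $U$ is only $C^2$. Low-degree approximation in the noise level is also used for diffusion sampling in [20].

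**Theorem 1.** *Under Assumption 1, an estimate with $|\hat{\mathcal L}-\mathcal L|\le\varepsilon$ can be obtained with probability at least $0.9$ at the following costs.*

*(a) Given $\theta^\star$, SDI uses $N$ value queries and $O(\kappa d\lambda^{16}/\varepsilon^2)$ gradient queries.*

*(b) Given $\theta^\star$ and $U(\theta^\star)$, it suffices to make $O(\min\{N,\kappa d^2/\varepsilon^2\}+\kappa d\lambda^{16}/\varepsilon^2)$ queries.*

*(c) Given only a starting point $\theta_0$, the cost in (a) increases by $O((N+\kappa)\log(2+|\nabla U(\theta_0)|))$ gradient queries.*

All proofs are in the supplementary document below. Taking medians of independent runs raises the success probability. One can therefore select, from finitely many such models, one whose log marginal likelihood is within $2\varepsilon$ of the best.

## 4. LOWER BOUNDS

The next theorem applies to all adaptive randomized algorithms, even if each query returns both a value and a gradient.

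**Theorem 2.** *Let $5\le\kappa\le N$ and $d\ge C\lambda^{14}$. Suppose an algorithm makes at most $Q$ queries and has error at most $\varepsilon$, with probability at least $3/4$, on every instance of Assumption 1 with convex terms.*

*(a) If it is given $\theta^\star$, then $Q\ge\max\{N,\ c\kappa d/(\varepsilon^2\lambda^{30})\}$.*

*(b) If it is also given $U(\theta^\star)$, then $Q\ge c\min\{N,\kappa d^2/\varepsilon^2\}+c\kappa d/(\varepsilon^2\lambda^{30})$.*

In this range, the two theorems determine the cost up to powers of $\lambda$:

| Size of the data | Mode known | Mode and its value known |
|---|---|---|
| $\kappa\le N\le\kappa d/\varepsilon^2$ | $\kappa d/\varepsilon^2$ | $\kappa d/\varepsilon^2$ |
| $\kappa d/\varepsilon^2\le N\le\kappa d^2/\varepsilon^2$ | $N$ | $N$ |
| $N\ge\kappa d^2/\varepsilon^2$ | $N$ | $\kappa d^2/\varepsilon^2$ |

The last column is the cost of computing the Bayesian complexity penalty $\mathcal L+U(\theta^\star)$ of a model that has already been fitted.

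## 5. CONCLUSION

For posteriors satisfying Assumption 1 with known mode, one pass over the data and $\widetilde O(\kappa d/\varepsilon^2)$ stochastic gradients suffice to estimate the marginal likelihood. This is optimal up to logarithms in the range of Theorem 2. We do not claim optimality for $\kappa>N$. The logarithmic factors are not optimized, and we report no experiments. The results do not cover non-log-concave posteriors, including the matrix factorization posterior of [4].

---

# SUPPLEMENTARY DOCUMENT

Until Section F, the origin is an anchor and $\Theta$ has law exactly $\nu$.

## A. Preliminaries

Write a gradient difference as an integral of Hessians. Jensen's inequality and Assumption 1 give

$$\mathbb E_n|\nabla U_n(\theta)-\nabla U_n(\theta')|^2\le\kappa\langle\nabla U(\theta)-\nabla U(\theta'),\theta-\theta'\rangle. \tag{8}$$

The vector $G_n(\theta^\star)$ is $\nabla U_n(\theta^\star)-\nabla U_n(0)$ minus its mean. Hence

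$$\mathbb E_n|G_n(\theta)|^2\le2\kappa\,(D(\theta)+D(0)). \tag{9}$$

Strong convexity gives $|\theta-\theta^\star|^2\le D(\theta)$, and integration by parts gives $\mathbb ED(\Theta)=d$. Therefore

$$\mathbb E|\Theta|^2\le4d,\qquad \mathbb E|\nabla U(\Theta)|^2\le\kappa d,\qquad \mathbb E|G_n(\Theta)|^2\le4\kappa d. \tag{10}$$

A density whose negative logarithm has Hessian at least $I$ satisfies the Poincaré inequality $\operatorname{Var}\varphi\le\mathbb E|\nabla\varphi|^2$ [21]. This applies to standard Gaussians. It also applies to $Z$ given $Y_t=y$, whose density is proportional to $e^{-U(y-\sigma z)-|z|^2/2}$.

For $\bar\varphi(y)=\mathbb E[\varphi(\Theta,Z)\mid Y_t=y]$, Bayes' formula gives

$$\bar\varphi(y+\sigma w)=\frac{\mathbb E[\varphi(\Theta,Z+w)e^{-\langle w,Z\rangle}\mid Y_t=y]}{\mathbb E[e^{-\langle w,Z\rangle}\mid Y_t=y]}. \tag{11}$$

Taking $\varphi=z$ shows that the residual $r_t=Z-\zeta_t(Y_t)$ satisfies

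$$\nabla_zr_t=\operatorname{Cov}(Z\mid Y_t),\qquad 0\preceq\operatorname{Cov}(Z\mid Y_t)\preceq I. \tag{12}$$

## B. The integral identity

**Lemma 1.** *Identity (3) holds, and*
$$\mathbb E\int_{|t|>b}|f(\Theta,t)-d\,\mathbf 1_{t<0}|\,dt\le4d\sqrt\kappa\,e^{-b}\le\varepsilon/200.$$

*Proof.* Let $p_t$ be the density of $Y_t$ and put $F(t)=-\mathbb E_Z\log p_t(\theta+\sigma Z)$. We have $\zeta_t=-\sigma\nabla\log p_t$ and $\partial_t\log p_t=\sigma^2(\Delta\log p_t+|\nabla\log p_t|^2)$. Gaussian integration by parts yields

$$F'(t)=\mathbb E_Z\big[2\langle Z,\zeta_t\rangle-|\zeta_t|^2\big]=d-f(\theta,t).$$

As $t\to-\infty$, $p_t(\theta+\sigma z)\to\nu(\theta)$. As $t\to\infty$, $\sigma^dp_t(\theta+\sigma z)$ tends to the standard Gaussian density at $z$. In each case the logarithm is bounded above by a constant and, by Jensen's inequality, below by a quadratic in $z$. Dominated convergence gives $F(-\infty)=U(\theta)+\mathcal L$ and $F(t)-td\to\frac d2\log(2\pi e)$. Integrating $F'$ proves (3).

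Next, $\zeta_t(Y_t)=\sigma\mathbb E[\nabla U(\Theta)\mid Y_t]$, so $\mathbb E|\zeta_t|^2\le\min\{d,\sigma^2\kappa d\}$. Thus $\mathbb E|f-d|\le3\sigma d\sqrt\kappa$. Also, $\mathbb Ef=\sigma^{-2}\mathbb E|\Theta-\mathbb E[\Theta\mid Y_t]|^2\le d/\sigma^2$. Integrate the first bound over $t<-b$ and the second over $t>b$. ∎

## C. Smoothness in the noise level

**Lemma 2.** *For every integer $k\ge1$ and every $t$, $\ \mathbb E|\partial_t^kf(\Theta,t)|\le(800k^3)^kd$.*

*Proof.* In this proof, $\nabla$ differentiates in $z$, tensors have their Euclidean norm, and $\|\cdot\|$ is the $L^2$ norm under $(\Theta,Z)$. Let $\Pi$ be conditional expectation given $Y_t$, and let $\mathcal A=\langle z,\nabla\rangle-\Delta$. Both operators are symmetric.

We work with smooth functions of $(\theta,z,t)$ whose derivatives grow polynomially, locally uniformly in $t$. Both operators preserve this class. For $\Pi$, this holds because the law of $\Theta$ given $Y_t=y$ is strongly log-concave with mode $O(1+|y|)$, so its moments grow polynomially in $y$. This justifies the differentiations below.

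*Step 1: the derivative of $\Pi$.* For any smooth $\psi_t$, the difference

$$\partial_t[\psi_t(Y_t)]-\mathcal A[\psi_t(Y_t)]=(\partial_t\psi_t+\sigma^2\Delta_y\psi_t)(Y_t) \tag{13}$$

is a function of $Y_t$. Therefore $(1-\Pi)\partial_t(\Pi\varphi)=(1-\Pi)\mathcal A\Pi\varphi$.

For $\psi\in C_c^\infty$, differentiate the identity $\mathbb E[((1-\Pi)\varphi)\,\psi(Y_t)]=0$. Using (13) and the symmetry of $\mathcal A$, we get $\Pi\partial_t(\Pi\varphi)=\Pi\partial_t\varphi+\Pi\mathcal A(1-\Pi)\varphi$. Adding the two components gives

$$\partial_t\Pi=\mathcal A\Pi+\Pi\mathcal A-2\Pi\mathcal A\Pi .$$

By induction, $\partial_t^k\Pi$ is a linear combination of products containing $k$ factors $\mathcal A$ and at most $k+1$ factors $\Pi$. The absolute values of the coefficients sum to at most $4^kk!$.

*Step 2: Sobolev bounds.* We use the standard device of iterating the Poincaré inequality on Appell polynomials. Condition on $Y_t=y$, and let $B_i(z)$ be the $i$-th derivative at $w=0$ of $e^{-\langle w,z\rangle}/\mathbb Ee^{-\langle w,Z\rangle}$. For $i\ge1$ and a symmetric tensor $S$,

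$$\mathbb EB_i(Z)=0,\qquad \partial_{z_p}\langle S,B_i\rangle=-i\langle S(e_p,\cdot),B_{i-1}\rangle .$$

The Poincaré inequality and induction give $\mathbb E\langle S,B_i\rangle^2\le(i!)^2|S|^2$. By duality, $|\mathbb E[\psi\otimes B_i]|\le i!\,(\mathbb E|\psi|^2)^{1/2}$ for every tensor-valued $\psi$. Apply Leibniz's rule to (11), then take the $L^2$ norm over $Y_t$:

$$\|\nabla^j\Pi\varphi\|\le\sum_{i=0}^j\binom ji i!\,\|\nabla^{j-i}\varphi\|\le\sum_{i=0}^jj^i\|\nabla^{j-i}\varphi\| .$$

The Gaussian identities $\nabla^j\mathcal A=(\mathcal A+j)\nabla^j$ and $\|\mathcal A\psi\|^2=\|\nabla^2\psi\|^2+\|\nabla\psi\|^2$ give

$$\|\nabla^j\mathcal A\varphi\|\le\|\nabla^{j+2}\varphi\|+\|\nabla^{j+1}\varphi\|+j\|\nabla^j\varphi\| .$$

*Step 3: combining the bounds.* For $J\le2k$, put $[\varphi]_J=\max_{j\le J}(4k)^{-j}\|\nabla^j\varphi\|$. Step 2 shows that

$$[\Pi\varphi]_J\le2[\varphi]_J,\qquad [\mathcal A\varphi]_{J-2}\le22k^2[\varphi]_J .$$

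Since $r_t=Z-\Pi Z$ and $[Z]_{2k}=\sqrt d$,

$$\|\partial_t^kr_t\|\le4^kk!\,2^{k+1}(22k^2)^k\sqrt d\le(400k^3)^k\sqrt d .$$

Also $\|r_t\|\le\sqrt d$. Apply Leibniz's rule and Cauchy–Schwarz to $f=\mathbb E_Z|r_t|^2$. ∎

The quadrature rule has positive weights and is exact for polynomials of degree less than $k$. On an interval $\mathcal I$ of length $\ell$, Taylor's formula therefore bounds its error by $\frac{2\ell^k}{(k-1)!}\int_{\mathcal I}|\partial_t^kf|$. Sum over the intervals, using $k!\ge(k/e)^k$ and $\ell\le1/(6000k^2)$:

$$\mathbb E\Big|\int_{-b}^bf(\Theta,t)\,dt-\sum_iw_if(\Theta,t_i)\Big|\le4bdk\,(800ek^2\ell)^k\le4bdk\,e^{-k}\le\frac{\varepsilon}{200}. \tag{14}$$

## D. Three properties of SGLD

We have $a^2+\rho^2=1$ and $\nabla g_n=a^2H_n+\rho^2I$. Since $(\nabla g_n)^2\preceq a^2H_n^2+\rho^2I$, these Jacobians satisfy Assumption 1. Hence (8) holds for $g_n$ and $g=\mathbb E_ng_n$. We also allow $a=1$, $\rho=0$, $v_0=0$, in which case (4) is (2).

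Take $y=Y_t$. Given $Y_t$, let $V$ be the stationary solution of $dV_s=-g(V_s)\,ds+\sqrt2\,dW_s$, where $W$ also drives (4). Then $(V_s,Y_t)$ has the law of $(\Theta/a,Y_t)$. Direct substitution gives $\Theta/a-v_0=a\Theta-\rho Z$ and $g_n(\Theta/a)=aG_n(\Theta)-\rho Z$. By (10),

$$\mathbb E|V_s-v_0|^2\le4d,\qquad \mathbb E|g_n(V_s)|^2\le4\kappa d. \tag{15}$$

**Lemma 3.** *If $h\le1/(4\kappa)$, then $\mathbb E|v_i-V_{ih}|^2\le4de^{-ih/2}+60\kappa dh$.*

*Proof.* Put $\delta_i=v_i-V_{ih}$. For $s\in[ih,(i+1)h]$, put $\Delta_s=V_s-V_{ih}$ and $\Gamma_s=\langle g(v_i)-g(V_s),v_i-V_s\rangle$. Then

$$\delta_{i+1}=\delta_i-\int_{ih}^{(i+1)h}\big(g_{n_i}(v_i)-g(V_s)\big)\,ds .$$

From (8), (15) and the independence of $n_i$,

$$\langle\delta_i,g(v_i)-g(V_s)\rangle\ge\Gamma_s-\sqrt{\kappa\Gamma_s}\,|\Delta_s|\ge\tfrac34\Gamma_s-\kappa|\Delta_s|^2,$$

$$\mathbb E|g_{n_i}(v_i)-g(V_s)|^2\le2\kappa\,\mathbb E\Gamma_s+8\kappa d .$$

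Expanding the square and using $2\kappa h\le1/2$ gives

$$\mathbb E|\delta_{i+1}|^2\le\mathbb E|\delta_i|^2+\int_{ih}^{(i+1)h}\mathbb E\big[2\kappa|\Delta_s|^2-\Gamma_s\big]\,ds+8\kappa dh^2 .$$

Now $\Gamma_s\ge\frac12|\delta_i|^2-|\Delta_s|^2$ and $\mathbb E|\Delta_s|^2\le8\kappa dh^2+4dh\le6dh$. Hence $\mathbb E|\delta_{i+1}|^2\le(1-h/2)\mathbb E|\delta_i|^2+26\kappa dh^2$. Iterate from (15). ∎

With nonconvex terms, individual SGLD steps can expand distances. The next lemma shows that their products rarely expand by much.

**Lemma 4.** *Let $A_i=I-h\nabla g_{n_i}(v_i)$, with $2Ph\kappa\le1$. Every product $J=A_{i'}\cdots A_i$ satisfies $\mathbb E\|J\|^{2P}\le d$.*

*Proof.* For $|u|\le1$ we have $(1-u/(2P))^{2P}\le e^{-u}\le1-u+u^2$. Thus, given the past,

$$\mathbb E_{n_i}A_i^{2P}\preceq I-2Ph\nabla g+(2Ph)^2\kappa\nabla g\preceq I .$$

The Lieb–Thirring inequality [22] states that $\operatorname{tr}(AMA)^P\le\operatorname{tr}(A^{2P}M^P)$ for positive semidefinite $A,M$. Consequently, multiplying $J$ on the left by the next factor does not increase $\mathbb E\operatorname{tr}(JJ^\top)^P$. For the empty product this trace is $d$. ∎

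**Lemma 5.** *Run (2) from $0$ with $1/h=\lceil C\kappa d\rceil$ for $i_0=\lceil C\lambda/h\rceil$ steps. A uniformly chosen one of the next $1/h$ iterates has law within total variation distance $1/100$ of $\nu$.*

*Proof.* We follow the method of [23]. Write $\mathcal H(\mu)=\int\mu\log\mu$. Lemma 5 of [23] states that, for a law $\mu$ with finite second moment and $\mu^+=\mu*\mathcal N(0,2hI)$,

$$2h\big(\mathcal H(\mu^+)-\mathcal H(\nu)\big)\le W_2^2(\mu,\nu)-W_2^2(\mu^+,\nu).$$

Let $\mu_i$ be the law of $v_i$, and put $m_i=\mathbb E|G_n(v_i)|^2$. Take $\mu$ to be the law of $v_i-hG_{n_i}(v_i)$. Convexity and smoothness of $U$ give, respectively,

$$W_2^2(\mu,\nu)\le W_2^2(\mu_i,\nu)-2h\,\mathbb E[U(v_i)-U(\Theta)]+h^2m_i,$$

$$\mathbb EU(v_{i+1})\le\mathbb EU(v_i)+\tfrac\kappa2(h^2m_i+2hd).$$

Together, the three inequalities imply

$$2h\operatorname{KL}(\mu_{i+1}\|\nu)\le W_2^2(\mu_i,\nu)-W_2^2(\mu_{i+1},\nu)+2h^2(m_i+\kappa d). \tag{16}$$

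By (9), $\mathbb E|v_{i+1}-\theta^\star|^2\le\mathbb E|v_i-\theta^\star|^2-h\,\mathbb ED(v_i)+3hd$. It follows that $\mathbb E|v_i-\theta^\star|^2\le3d$ for all $i$. Over any $1/h$ consecutive steps, the average of $\mathbb ED(v_i)$ is then at most $6d$, and that of $m_i$ is at most $14\kappa d$.

Summing (16) bounds the average divergence by $\frac12W_2^2(\mu_{i_0},\nu)+15\kappa dh$. By Lemma 3, this is at most $10^{-4}$ for large $C$. Convexity of the divergence and Pinsker's inequality finish the proof. ∎

## E. The estimate at one node

**Lemma 6.** *Computing $\hat f(t)$ takes $O(2^L\kappa P^4)$ gradient queries. Outside an event of probability at most $2^{-L}$, it equals a random variable $\tilde f(t)$ satisfying*
$$\mathbb E|\tilde f(t)-f(\Theta,t)|\le CP^3\sqrt{d\,2^{-L}} .$$

*Proof.* A call of $\hat\zeta_l$ takes $O(2^l\kappa P^3)$ steps, and (6) makes at most $2^{L-l+1}$ such calls. This gives the cost.

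*Mean squared error.* Put $e_l=\hat\zeta_l(Y_t)-\zeta_t(Y_t)$. By Lemma 3, $\mathbb E|v^{(j)}-V_P|^2\le Cd2^{-j}$ for $0\le j\le L$. With (15), the same bound follows for $v^{(j)}-v^{(j-1)}$.

Given $Y_t$, and averaging also over $\omega_l$, the copies in (5) are independent and their means telescope. Moreover, $\zeta_t(Y_t)=Y_t/\sigma-\rho\,\mathbb E[V_P\mid Y_t]$. Adding the variances and the squared bias gives

$$\mathbb E|e_l|^2\le CPd\,2^{-l}. \tag{17}$$

*Orthogonality.* We have $q_l=|r_t|^2-2\langle r_t,e_l\rangle+|e_l|^2$. The error $e_l$ depends on $(\Theta,Z)$ only through $Y_t$. By (12),

$$\mathbb E\langle r_t,e_l\rangle^2\le\mathbb E|e_l|^2. \tag{18}$$

*Clipping.* Put $s_l=\min\{|e_l|^2,\exp(P/2)\}$. Define $\tilde f$ by replacing each $|e_l|^2$ in (6) with $s_l$. This is only a device for the analysis. By (17), Markov's inequality and a union bound,

$$\Pr(\tilde f\ne\hat f)\le CPd\,2^L\exp(-P/2)\le2^{-L}$$

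for large $C_0$.

*Concentration with frozen indices.* Let $\mathcal F$ be generated by $\Theta,\omega_0,\dots,\omega_L$. Given $\mathcal F$, the error $e_l$ is a $C^1$ function of a standard Gaussian vector, consisting of $Z$ and the Langevin noise.

For a chain with $K=P/h$ steps, write $J_i=A_{K-1}\cdots A_i$ and $J_K=I$. Since $v_0$ is both the initial point and a term of the drift,

$$\frac{\partial v_K}{\partial v_0}=J_0+h\sum_{i=1}^KJ_i,\qquad \frac{\partial v_K}{\partial(\xi_0,\dots,\xi_{K-1})}=\sqrt{2h}\,[J_1,\dots,J_K].$$

Let $\Lambda\ge1$ be the largest $\|J_i\|$ among all chains in one call. These derivatives have norms at most $(1+P)\Lambda$ and $\sqrt{2P}\,\Lambda$. The coarse noise is a linear function of the fine noise with operator norm one, and $\partial v_0/\partial Z=\rho I$. By (5) and (12), the full Jacobian of $e_l$ has norm at most $CP^2\Lambda$.

Lemma 4 gives $\mathbb E\Lambda^{2P}\le Cd\,2^L\kappa P^3\le\exp(P)$ for large $C_0$. Hence $\mathbb E[\Lambda^2\mathbf 1_{\Lambda>3}]\le9\exp(-P)$. The gradient of $s_l$ vanishes where $|e_l|^2>\exp(P/2)$. Apply the Gaussian Poincaré inequality given $\mathcal F$, and split according to whether $\Lambda\le3$:

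$$\mathbb E\operatorname{Var}(s_l\mid\mathcal F)\le CP^4\big(\mathbb E|e_l|^2+\exp(-P/2)\big)\le CP^5d\,2^{-l}. \tag{19}$$

Similarly, (12) gives $\mathbb E\operatorname{Var}(|r_t|^2\mid\mathcal F)\le4d$.

*Telescoping.* Given $\mathcal F$, the summands of $\tilde f$ are independent. By (17)–(19),

$$\mathbb E\operatorname{Var}(\tilde f\mid\mathcal F)\le\sum_{l=0}^L\frac{CP^5d\,2^{-l}}{2^{L-l}}\le CP^6d\,2^{-L}.$$

The same array $\omega_l$ is used at levels $l$ and $l+1$, so the conditional means telescope:

$$\mathbb E[\tilde f\mid\mathcal F]=f(\Theta,t)+\mathbb E\big[s_L-2\langle r_t,e_L\rangle\mid\mathcal F\big].$$

By (18), the last term has expected absolute value at most $\mathbb E|e_L|^2+2(\mathbb E|e_L|^2)^{1/2}$. Conclude with (17) and $2^L\ge d$. ∎

## F. Proof of Theorem 1

**(a)** The weights sum to $2b$, and $P\le C(1+\log C_1)\lambda$. For large $C_1$, Lemma 6 gives

$$\sum_iw_i\,\mathbb E|\tilde f(t_i)-f(\Theta,t_i)|\le\varepsilon/100,\qquad T2^{-L}\le1/100 .$$

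Combine this with Lemma 1 and (14). With an exact draw and $\tilde f$ in place of $\hat f$, the expected absolute error of (7) is at most $\varepsilon/50$. It exceeds $\varepsilon/2$ with probability at most $0.04$.

Returning to $\hat f$ adds at most $0.01$ to this probability. Using the draw of Lemma 5 adds at most another $0.01$. The error is therefore at most $\varepsilon/2$ with probability at least $0.94$.

The number of gradient queries is $O(T2^L\kappa P^4+\kappa d\lambda)=O(\kappa d\lambda^{16}/\varepsilon^2)$. Values are used only to compute $U(\Theta)$. The argument applies to any anchor.

**(b)** Take $\theta^\star=0$. The variable $U_n(\Theta)-U_n(0)-\langle\nabla U_n(0),\Theta\rangle$ has mean $U(\Theta)-U(0)$ over $n$. By (8) and convexity of $U$, its second moment is at most

$$|\Theta|^2\int_0^1\kappa D(s\Theta)\,ds\le\kappa D(\Theta)^2 .$$

Under $\nu$, $D(\Theta)\le100d$ with probability at least $0.99$. On this event, an average over $C\kappa d^2/\varepsilon^2$ independent indices has error at most $\varepsilon/2$ with probability at least $0.99$. Use this average or the full sum in (7), whichever is cheaper.

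**(c)** We find an anchor by the method of [12]. Place the current point at the origin and compute its full gradient. Run (2) from there without Gaussian noise, with $h=1/(8\kappa)$, for $K=\lceil32\kappa\rceil$ steps. Inequality (9) holds for any choice of origin and gives

$$\mathbb E|v_{i+1}-\theta^\star|^2\le\mathbb E|v_i-\theta^\star|^2-\tfrac74h\,\mathbb ED(v_i)+\tfrac14hD(0).$$

Summing shows that a uniform choice among $v_0,\dots,v_{K-1}$ has expected $D$ at most $\frac27D(0)$. Repeat from that point. Since $D(\theta_0)\le|\nabla U(\theta_0)|^2$, after $O(\log(2+|\nabla U(\theta_0)|))$ repetitions we have $D\le d$ with probability at least $0.99$. Compute the full gradient there and apply (a). ∎

## G. Proof of Theorem 2

Every instance below has mode $0$. In G.1 and G.2 we also have $U(0)=0$, so those bounds apply to both parts of the theorem.

### G.1. The term $\kappa d/\varepsilon^2$

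As in [9], we use a product of low-dimensional blocks. To obtain the factor $\kappa$ with convex terms, we hide each perturbation in a random group of observations. The geometry uses random halfspaces in the manner of [24] and a counting argument in the manner of [25].

*Halfspaces with small overlap.* Let $\bar\Phi$ be the standard Gaussian upper tail. For a large constant $C_2$, put

$$\tau=C_2\sqrt\lambda,\qquad M=\lfloor1/\bar\Phi(\tau)\rfloor\le e^{\tau^2},\qquad m=\lceil81\tau^4\rceil,\qquad R=\sqrt m+4 .$$

Let $\gamma$ be the standard Gaussian law on $\mathbb R^m$. We claim that there are $u_1,\dots,u_M\in\mathbb R^m$ with the following properties.

1. Every $|u_i|\le2\sqrt m$.
2. Every $z$ with $|z|\le R$ lies in at most $2m^2$ of the halfspaces $\{\langle u_i,z\rangle\ge R\tau\}$.
3. The masses $\mu_i=\gamma\{|z|\le\sqrt m+2,\ \langle u_i,z\rangle\ge R\tau+1\}$ sum to at least $1/6$.

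Draw the $u_i$ independently from $\gamma$. Property 1 fails with probability at most $Me^{-m/2}$.

If property 2 fails, take the point of least norm in the offending intersection. By the optimality conditions and Carathéodory's theorem, it is also the point of least norm in the intersection of at most $m$ of those halfspaces. Fix such a subset and condition on its vectors. If the resulting point has norm at most $R$, each other halfspace contains it independently with probability at most $1/M$. A union bound shows that property 2 fails with probability at most $(M+1)^m/(m^2)!$. Both failure probabilities are $o(1/M)$ as $\tau\to\infty$.

The shell $\sqrt m-3\le|z|\le\sqrt m+2$ has Gaussian mass at least $3/4$. On it, $(R\tau+1)/|z|\le\tau+1/\tau$. Since $M\bar\Phi(\tau+1/\tau)\to1/e$, we get $\mathbb E\sum_i\mu_i\ge1/5$ for large $C_2$. Because $\sum_i\mu_i\le M$ always, some realization has all three properties. Fix one.

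*Convex perturbations.* Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,R-1]$ and to $0$ on $[R,\infty)$, with its first two derivatives bounded by a constant. Let $p$ be the $C^2$ function that vanishes on $(-\infty,0]$ and has $p''(s)=\min\{s,1\}$ for $s\ge0$. Define

$$\varphi_i(z)=m^{-6}\chi(|z|)\,(\langle u_i,z\rangle-R\tau)_+^3,\qquad \psi(z)=p(|z|-\sqrt m-2).$$

Properties 1 and 2 bound both $\sum_i\varphi_i$ and $\sum_i\|\nabla^2\varphi_i\|$ by $C/m\le1/(2R)$.

We have $0\preceq\nabla^2\psi\preceq I$ everywhere, and $\nabla^2\psi\succeq I/(2R)$ on the shell $R-1\le|z|\le R$. Outside that shell, each $\nabla^2\varphi_i$ is positive semidefinite. Hence $\psi$ plus any subset of the $\varphi_i$ has Hessian between $0$ and $2I$.

*The instances.* Split $\theta$ into $B=\lfloor d/m\rfloor$ blocks $\theta_j\in\mathbb R^m$ and leftover coordinates. Form $S=\lfloor\kappa/5\rfloor$ disjoint groups of $N'=\lfloor N/S\rfloor$ observations. Independently give each pair $(j,i)$ a uniform owner $o_{ji}\in\{1,\dots,S\}$ and a random bit $\beta_{ji}$. For $n$ in group $s$, set

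$$U_n(\theta)=\frac{|\theta|^2}2+\frac N{N'}\sum_{j=1}^B\Big(\psi(\theta_j)+\sum_{i:\,o_{ji}=s}\beta_{ji}\varphi_i(\theta_j)\Big).$$

For the remaining $n$, set $U_n=|\theta|^2/2$. Then $I\preceq H_n\preceq(1+4S)I\preceq\kappa I$, so Assumption 1 holds. Moreover,

$$\mathcal L=\frac d2\log(2\pi)+\sum_j\log I_j,\qquad I_j=\int e^{-S\psi-\sum_i\beta_{ji}\varphi_i}\,d\gamma\in[\tfrac14,1].$$

Changing $\beta_{ji}$ from $0$ to $1$ lowers $\mathcal L$ by at least $m^{-6}\mu_i/e$ and at most $4\int\varphi_i\,d\gamma$. These last integrals sum to at most $1$ over $i$. By property 1, each is at most $\bar\Phi(\tau/2)\le e^{-\tau^2/8}$.

Consider the two hypotheses under which the bits have mean $\frac12\pm\delta$, where $\delta=45\varepsilon m^6/B$. The condition $d\ge C\lambda^{14}$ ensures $\delta\le1/4$. A monotone coupling and property 3 show that the two means of $\mathcal L$ differ by at least $2\delta Bm^{-6}/(6e)\ge5\varepsilon$. Under either hypothesis, the Efron–Stein inequality gives

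$$\operatorname{Var}\mathcal L\le4de^{-\tau^2/8}\le\varepsilon^2/100 .$$

The algorithm therefore identifies either hypothesis with probability at least $0.74$. By Pinsker's inequality, the Kullback–Leibler divergence between its two transcript laws is at least $0.4$.

*Information per query.* A *probe* of $(j,i)$ with group $s$ reports whether $o_{ji}=s$ and, if so, reveals $\beta_{ji}$. By property 2, any query can be answered with $2m^2B$ probes. There are thus at most $Q'=2m^2BQ$ probes in total.

A probe preceded by fewer than $S/2$ probes of the same pair discovers its owner with conditional probability at most $2/S$. At most $2Q'/S$ pairs receive $S/2$ or more probes. The expected number of revealed bits is therefore at most $4Q'/S$.

The owners have the same law under both hypotheses, and each revealed bit contributes at most $C\delta^2$ to the divergence. The chain rule gives $C\delta^2m^2BQ/S\ge0.4$. Hence

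$$Q\ge\frac{cSB}{m^{14}\varepsilon^2}\ge\frac{c\kappa d}{\lambda^{30}\varepsilon^2}.$$

### G.2. The term $\min\{N,\kappa d^2/\varepsilon^2\}$

By G.1 we have $Q\ge1$, so we may assume $N\ge6400$. Put

$$S=\max\{1,\kappa/6400\},\qquad \delta=\max\{20\varepsilon/d,\ 40\sqrt{S/N}\}\le\tfrac12 .$$

Let $U_n=(1+S\beta_n)|\theta|^2/2$, where the independent bits $\beta_n$ have mean $(1\pm\delta)/(2S)$ under the two hypotheses. Assumption 1 holds. With $\bar\beta$ the average of the bits,

$$\mathcal L=\frac d2\log(2\pi)-\frac d2\log(1+S\bar\beta).$$

By Chebyshev's inequality, $S\bar\beta$ is within $\delta/4$ of $(1\pm\delta)/2$ with probability at least $0.99$. The resulting ranges of $\mathcal L$ are separated by at least $d\delta/8>2\varepsilon$, so the algorithm again distinguishes the hypotheses. A query reveals one bit and contributes at most $C\delta^2/S$ to the divergence. Therefore

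$$Q\ge cS/\delta^2\ge c\min\{N,\kappa d^2/\varepsilon^2\}.$$

Together with G.1, this proves (b).

### G.3. The term $N$

Suppose $U(\theta^\star)$ is not supplied. Let $U_n=|\theta|^2/2+N\eta_n$, with the $\eta_n$ independent and uniform on $[0,10]$. If $Q<N$, some term is never queried. Given the transcript and all other offsets, $\mathcal L$ is uniform on an interval of length $10$. The success probability is then at most $1/5$. Hence $Q\ge N$, which together with G.1 proves (a). ∎
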